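\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\tZ}{\tilde Z}
\newcommand{\F}{\mathbb F}

\title{\bf Independently interleaved fixed-composition codes\\ can beat the Han--Kobayashi region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the two-user discrete memoryless interference channel, random fixed-composition codes with independent codewords stay inside the Han--Kobayashi region. We study all random fixed-composition codes in which the two code books are independent and each is invariant in law under permutations of time. Both decoders know both code books. We give a one-sided channel, with input alphabets of sizes 2 and 8, on which these codes attain the capacity region, and this region is strictly larger than the $k$-letter Han--Kobayashi region for every $k$. One of the users can keep the ordinary ensemble with independent codewords. For each $k$, another one-sided channel shows a gain by a factor of $1.29$ in the rate of the interfering user. Conversely, on every one-sided channel this factor is at most $e/(e-1)$. Under an additional degradedness condition there is no gain, and the region of the codes has a single-letter description. Finally, on some two-sided channels coded time-sharing gives nearly twice the sum rate of any code in the class.
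\end{abstract}

\section{Introduction}

Han and Kobayashi~\cite{HK} gave the standard inner bound for the two-user interference channel. We consider the memoryless channel with finite alphabets. Encoders $X$ and $Y$ send $x^n$ and $y^n$. Decoder $X$ receives $z^n$ through $W(z|x,y)$, decoder $Y$ receives $\tilde z^n$ through $\tilde W(\tilde z|x,y)$, and each wants only the message of its own encoder. The channel is \emph{one-sided} if $\tilde W$ does not depend on $x$.

Chang~\cite{Chang} found the exact region of the ensemble in which all codewords are drawn independently from two type classes. It lies inside the Han--Kobayashi region. He took this as evidence that the average behavior of random codes cannot yield new regions, and he proposed to classify coding schemes by the geometry of their code books and to seek an outer bound for each class. Bandemer, El Gamal and Kim~\cite{BEK} added to the evidence by showing that maximum likelihood decoding of superposition ensembles does not enlarge the Han--Kobayashi region either.

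The Han--Kobayashi region is nevertheless not the capacity region. Nair, Xia and Yazdanpanah~\cite{NXY} found one-sided channels on which its two-letter extension is slightly larger. Recent work treats the suboptimality of Gaussian inputs~\cite{G1} and the uncomputability of Gaussian network capacity~\cite{G2}. In the scheme of~\cite{NXY} both users code over the same pairs of channel uses, so the two code books are aligned with each other. This leaves open a natural form of Chang's suggestion: perhaps no code can beat the Han--Kobayashi region without such alignment.

We show that this is false. To remove alignment, we pass each code book through its own uniformly random interleaver. The code books are otherwise arbitrary. As in~\cite{Chang}, they are independent and each codeword is uniform on its type class. There are three groups of results.

\begin{itemize}
\item On a small explicit one-sided channel, these codes attain the capacity region and no finite-letter Han--Kobayashi region does (Theorem~\ref{thm:small}). User $X$ employs exactly the ensemble of~\cite{Chang}. For each $k$ there are larger one-sided channels on which the gain over the $k$-letter region is a fixed factor. On some of them both users reach their interference-free capacities (Theorem~\ref{thm:large}).

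\item On every one-sided channel, the gain in the rate of the interfering user is at most a factor $e/(e-1)$. If the averaged cross channel is degraded with respect to $\tilde W$, the region of all interleaved codes with given compositions is exactly the Han--Kobayashi region without time-sharing (Theorem~\ref{thm:converse}). This condition holds for the channels of~\cite{NXY}. Interleaving therefore destroys the gain found there, and ours has a different source.

\item On some two-sided channels, the ``uniform'' time-sharing of~\cite{Chang} gives nearly twice the sum rate of simple time-sharing among interleaved codes. The factor 2 is the largest possible (Theorem~\ref{thm:ts}).
\end{itemize}

Our examples are additive one-sided channels in which the disturbed decoder also has noisy side information about the interfering input. Without side information, superposition coding is optimal for such channels; see Liu and Goldsmith~\cite{LG} and the related problem in~\cite{BE}. Our codes let that decoder estimate interfering symbols from local parity checks. Partial estimation of this kind was studied for LDPC codes by Bennatan, Shamai and Calderbank~\cite{BSC}.

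Section~\ref{sec:setup} defines the codes and states the main results. Section~\ref{sec:examples} proves Theorems~\ref{thm:small} and~\ref{thm:large}, and Section~\ref{sec:converse} proves Theorem~\ref{thm:converse}. Time-sharing is treated in Section~\ref{sec:ts}, and Section~\ref{sec:future} lists what remains open. One coding lemma is proved in the appendix.

\section{Interleaved fixed-composition codes and their capacity region}\label{sec:setup}

Logarithms are to base 2, and all auxiliary random variables are finite. We write $\cC$ for the capacity region under average error probability.

\subsection{Interleaved fixed-composition codes}

\begin{definition}
A random code book of length $n$ is a \emph{symmetric fixed-composition ensemble} if all its words have one prescribed type, and its law is unchanged when a permutation of the $n$ positions is applied to all its words at once. It is \emph{plain} if, in addition, its words are independent. An \emph{interleaved code} is a pair $(c_X,c_Y)$ of independent symmetric fixed-composition ensembles. Both decoders know both code books.
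\end{definition}

Any two fixed-composition code books become an interleaved code when they pass through independent uniform interleavers. The randomized fixed-composition code of~\cite{Chang} is the case where both ensembles are plain.

\begin{definition}
The region $\cI(P_X,P_Y)$ is the closure of the set of pairs $(R_x,R_y)$ for which there is a sequence of interleaved codes with the following properties: the lengths $n$ tend to infinity, the books have $\lceil 2^{nR_x}\rceil$ and $\lceil 2^{nR_y}\rceil$ words, the types tend to $P_X$ and $P_Y$, and the error probability, averaged over messages, code books and noise, tends to zero. The region $\cI$ is the closed convex hull of all the $\cI(P_X,P_Y)$.
\end{definition}

The convex hull accounts for simple time-sharing. A good ensemble contains a good code, so $\cI\subseteq\cC$.

\subsection{The Han--Kobayashi region and its extensions}

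Let $\cH_1$ be the Han--Kobayashi region with coded time-sharing. For a one-sided channel it consists of the nonnegative pairs satisfying
\begin{align}
R_x&\le I(X;Z|V,U),\label{hk1}\\
R_y&\le I(Y;\tZ|U),\label{hk2}\\
R_x+R_y&\le I(X,V;Z|U)+I(Y;\tZ|V,U)\label{hk3}
\end{align}
for some $P_UP_{X|U}P_{VY|U}$. Indeed, when $\tilde W$ does not depend on $x$, these are three of the seven inequalities describing the region in~\cite{CMGE} and~\cite[Theorem 6.4]{EK}. The other four follow from them when the auxiliary variable of user $X$ is constant.

We write $\cH(P_X,P_Y)$ for the closed region obtained with $U$ constant and input laws $P_X,P_Y$. Taking $V$ constant or $V=Y$ gives the two decoding modes of~\cite{Chang}. The \emph{$k$-letter region} $\cH_k$ is the Han--Kobayashi region of $k$ channel uses, with rates divided by $k$. It allows time-sharing and any alignment within blocks of length $k$, and $\cH_k\subseteq\cC$.

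\subsection{Interleaved codes beyond the Han--Kobayashi region}

Consider the following one-sided channel. The inputs are a bit $X$ and three bits $Y=(A(1),A(2),B)$. Decoder $Y$ receives $Y$ with probability $1/2$ and an erasure otherwise. Decoder $X$ receives one of four observations, and knows which:
\begin{equation}\label{small}
\begin{array}{c|cccc}
\text{observation}&\text{nothing}&A(1)&A(2)&\bigl(A(1),A(2),X\oplus B\bigr)\\ \hline
\text{probability}&1/16&7/16&7/16&1/16
\end{array}
\end{equation}

\begin{theorem}\label{thm:small}
For the channel \eqref{small}, $\cI=\cC$. Every point of $\cC$ can be approached without time-sharing and with a plain ensemble for user $X$. For every integer $\ell\ge1$,
\begin{equation}\label{points}
\left(\frac{1-16^{-\ell}}{16},\ 1+\frac{4^{-\ell}}{2\ell}\right)\in\cI,
\end{equation}
whereas every pair in $\cH_k$ satisfies
\begin{equation}\label{line}
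R_y\le 1+\frac{16^k}{2}\left(\frac1{16}-R_x\right).
\end{equation}
Consequently $\cH_k\subsetneq\cI$ for every $k$.
\end{theorem}

The case $\ell=1$ shows the mechanism. User $Y$ codes over symbols $(\xi_1,\xi_2,\xi_3,\xi_4)$ of even parity, and sends each symbol twice, as $(\xi_1,\xi_2,\xi_3)$ and as $(\xi_3,\xi_4,\xi_1)$. Either copy determines the symbol, so $R_y=\frac12\cdot\frac34\cdot3=\frac98$ is achievable. Suppose decoder $X$ receives $\xi_1,\xi_2$ and $X\oplus\xi_3$ at the first copy. With probability $15/16$ it sees $\xi_3$ or $\xi_4$ at the second copy, and either one reveals $X$. The same holds with the copies exchanged, so $R_x=15/256$ is achievable. Encoder $X$ need not know where the copies are. At this $R_x$, the Han--Kobayashi region allows only $R_y\le 33/32$.

With larger alphabets the gain does not shrink as $k$ grows. Let $C_x$ and $C_y$ be the largest rates that the users can achieve alone.

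\begin{theorem}\label{thm:large}
Fix $k\ge1$. There are one-sided channels, depending on $k$, with the following properties. In both cases $\cI=\cC$, and a plain ensemble suffices for user $X$.
\begin{enumerate}
\item[(a)] On the first channel, at $R_x=C_x>0$, the largest $R_y$ in $\cI$ exceeds $1.29$ times the largest $R_y$ in $\cH_k$.
\item[(b)] On the second, $\cI=[0,C_x]\times[0,C_y]$, but $(0.92\,C_x,\,0.92\,C_y)\notin\cH_k$.
\end{enumerate}
\end{theorem}

\subsection{An outer bound for all interleaved codes on one-sided channels}

\begin{theorem}\label{thm:converse}
Consider a one-sided channel and any $P_X,P_Y$. Then $\cH(P_X,P_Y)\subseteq\cI(P_X,P_Y)$, and the following hold.
\begin{enumerate}
\item[(a)] If the channel $\sum_xP_X(x)W(z|x,y)$ from $Y$ to $Z$ is a stochastically degraded version of $\tilde W(\tilde z|y)$, then $\cI(P_X,P_Y)=\cH(P_X,P_Y)$.
\item[(b)] Without that condition, $(R_x,R_y)\in\cI(P_X,P_Y)$ implies
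\[
\bigl(R_x,\,(1-1/e)R_y\bigr)\in\cH(P_X,P_Y).
\]
\end{enumerate}
\end{theorem}

The channels of~\cite{NXY} have $\tZ=Y$. Part (a) then applies to every $P_X$, so $\cI\subseteq\cH_1\subsetneq\cC$ on those channels.

\subsection{A limiting expression}

All three proofs use the next lemma. It has the form of Ahlswede's expression for $\cC$~\cite{Ahl}, except that one input is memoryless.

\begin{lemma}\label{lem:limit}
For a one-sided channel, $\cI(P_X,P_Y)$ is the closure of the set of nonnegative pairs with
\begin{equation}\label{limit}
nR_x\le I(X^n;Z^n),\qquad nR_y\le I(Y^n;\tZ^n)
\end{equation}
for some $n$, where $X^n$ is i.i.d.\ with law $P_X$, and $Y^n$ is independent of $X^n$ with $\frac1n\sum_iP_{Y_i}=P_Y$. A plain ensemble for user $X$ suffices. Moreover, $\cH(P_X,P_Y)\subseteq\cI(P_X,P_Y)$.
\end{lemma}

The proof is in the appendix.

\section{Proof of Theorems~\ref{thm:small} and~\ref{thm:large}}\label{sec:examples}

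We treat one family of channels that contains all the examples. We first show that interleaved codes attain its capacity region and compute some points in that region. We then bound $\cH_k$ and choose the parameters.

The inputs are $X\in\F_q^b$ and $Y=(A,B,E)$, where
\[
A=(A(1),\dots,A(m))\in\F_q^m,\qquad B\in\F_q^b,\qquad E\in\{1,\dots,M\}.
\]
A memoryless state $S$, independent of the inputs, determines the side information $G$ and the output $Z$:
\[
\begin{array}{c|c|c|c}
S&\text{probability}&G&Z\\ \hline
0&p_0&(S,E)&G\\
j\in\{1,\dots,m\}&p\text{ each}&(S,E,A(j))&G\\
\star&\epsilon&(S,E,A)&(G,X+B)
\end{array}
\]
Here $p_0+mp+\epsilon=1$ and $\epsilon>0$. Independently, decoder $Y$ receives $(A,B)$ with probability $t=p+\epsilon$ and an erasure otherwise. Let $N=B$ if $S=\star$, and $N=0$ otherwise. The two single-user capacities and the capacity of the channel $Y\to G$ are
\[
C_x=\epsilon b\log q,\qquad C_y=t(m+b)\log q,\qquad C_g=\log M+mt\log q .
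\]
A uniform $Y$ attains the last two.

\subsection{Achievability}

\begin{lemma}\label{lem:add}
Let $(V,Y^n)$ be independent of $X^n$, and let $D=H(N^n|G^n,V)$. Then
\[
I(X^n;Z^n|V)\le nC_x-D,\qquad I(X^n,V;Z^n)\le nC_x-D+I(V;G^n),
\]
with equality in both if $X^n$ is uniform. Hence $\cI=\cC$ for every channel of the family, without time-sharing and with a plain ensemble for user $X$.
\end{lemma}

\begin{proof}
The sequence $G^n$ is a function of $Z^n$, and $(V,G^n,N^n)$ is independent of $X^n$. Thus $H(Z^n|G^n,V,X^n)=D$, and
\[
I(X^n;Z^n|V)=H(Z^n|G^n,V)-D,\qquad
I(X^n,V;Z^n)=I(V;G^n)+H(Z^n|G^n)-D.
\]
The expected number of positions in state $\star$ is $n\epsilon$. So both conditional entropies are at most $nC_x$, with equality for uniform $X^n$.

By Fano's inequality, a reliable code satisfies \eqref{limit} up to $o(n)$ for some independent $X^n,Y^n$. By the first bound with $V$ constant, making $X^n$ uniform does not decrease $I(X^n;Z^n)$. It does not change $I(Y^n;\tZ^n)$. Lemma~\ref{lem:limit} gives the last assertion.
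\end{proof}

Let $\Gamma\subseteq(\F_q^{m+b})^n$ be a linear code, whose words we read as values of $(A_i,B_i)_{i\le n}$. Each coordinate is a linear form on $\Gamma$. Let $r_G$ be the expected rank of the forms shown by $G^n$, and $\tilde r$ the expected rank of those shown by $\tZ^n$. Let $r_N$ be the expected increase in rank when $N^n$ is added to $G^n$. The expectations are over the states and erasures.

\begin{lemma}\label{lem:coset}
The region $\cI$ contains the pair
\[
R_x=C_x-\frac{r_N}{n}\log q,\qquad
R_y=\min\Bigl\{C_y,\ C_g+\frac{\tilde r-r_G}{n}\log q\Bigr\}.
\]
\end{lemma}

\begin{proof}
Take $X^n,Y^n$ independent and uniform. Let $V$ consist of $E^n$ and the coset of $(A_i,B_i)_{i\le n}$ modulo $\Gamma$. Given $V$, a set of coordinates has entropy equal to its rank times $\log q$. Therefore
\[
D=r_N\log q,\qquad I(Y^n;\tZ^n|V)=\tilde r\log q,\qquad I(V;G^n)=nC_g-r_G\log q .
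\]
Also $I(Y^n;\tZ^n)=nC_y$. By the equalities in Lemma~\ref{lem:add}, the pair satisfies \eqref{hk1}--\eqref{hk3} for $n$ channel uses. It lies in $\cH_n\subseteq\cC=\cI$.
\end{proof}

\subsection{Converse for the $k$-letter Han--Kobayashi region}

\begin{lemma}\label{lem:hk}
For a channel of the family, every pair in $\cH_k$ satisfies
\begin{equation}\label{boundA}
R_y\le C_g+\frac t\epsilon\,(C_x-R_x)+t(k-1)(C_g+C_x).
\end{equation}
If $M=1$ and $p_0>0$, it also satisfies
\begin{equation}\label{boundB}
R_y\le C_g+\frac{t}{\epsilon\,p_0^{\,k-1}}\,(C_x-R_x).
\end{equation}
\end{lemma}

\begin{proof}
Start from \eqref{hk1} and \eqref{hk3} for $k$ channel uses, and apply Lemma~\ref{lem:add} for each value of $U$. Put $\bar V=(U,V)$, $D=H(N^k|G^k,\bar V)$ and $\delta=C_x-R_x$. Since
\[
I(V;G^k|U)=I(Y^k;G^k|U)-I(Y^k;G^k|\bar V)\le kC_g-I(Y^k;G^k|\bar V),
\]
we obtain $D\le k\delta$ and
\begin{equation}\label{start}
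kR_y\le kC_g+k\delta-D+I(Y^k;\tZ^k|\bar V)-I(Y^k;G^k|\bar V).
\end{equation}

Consider one channel use and any $K$ such that $(K,Y)$ is independent of the state and the erasure. Using $t\le1$ in the first line and subadditivity of entropy in the second,
\begin{align*}
I(Y;\tZ|K)&=tH(A,B|K)\le H(E|K)+tH(A|E,K)+tH(B|A,E,K),\\
I(Y;G|K)&=H(E|K)+p\sum_jH(A(j)|E,K)+\epsilon H(A|E,K)\ge H(E|K)+tH(A|E,K).
\end{align*}
The difference is thus at most $tH(B|A,E,K)$. Now replace $\tZ_i$ by $G_i$ one position at a time, as in the sum identity of~\cite{CK}. With $K_i=(\bar V,G^{i-1},\tZ_{i+1}^k)$,
\begin{equation}\label{tele}
I(Y^k;\tZ^k|\bar V)-I(Y^k;G^k|\bar V)
=\sum_i\bigl[I(Y_i;\tZ_i|K_i)-I(Y_i;G_i|K_i)\bigr]\le t\sigma,
\end{equation}
where $\sigma=\sum_iH(B_i|A_i,E_i,\bar V)$.

It remains to compare $\sigma$ with $D$. Let $L_i$ consist of $N^{i-1}$ and all $G_j$ with $j\ne i$. The state $S_i$ is independent of $(Y^k,\bar V,L_i)$, so the chain rule gives
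\[
D=\epsilon\sum_iH(B_i|A_i,E_i,\bar V,L_i).
\]
The states at positions other than $i$ are independent of $(Y^k,\bar V)$. The conditional entropy of $L_i$ given those states is at most $(k-1)(C_g+C_x)$. Hence
\begin{equation}\label{sA}
\sigma\le D/\epsilon+k(k-1)(C_g+C_x).
\end{equation}
If $M=1$, then $L_i$ is constant on the event that all those states are $0$. This event has probability $p_0^{k-1}$, so
\begin{equation}\label{sB}
\sigma\le D/(\epsilon\,p_0^{\,k-1}).
\end{equation}
Insert \eqref{tele} and either \eqref{sA} or \eqref{sB} into \eqref{start}. The resulting coefficient of $D$ is nonnegative because $t\ge\epsilon$. Replacing $D$ by $k\delta$ gives \eqref{boundA} and \eqref{boundB}.
\end{proof}

\subsection{Parameters for Theorem~\ref{thm:small}}

The channel \eqref{small} has $q=m=2$, $b=M=1$, $p=7/16$ and $p_0=\epsilon=1/16$. Thus $t=1/2$, $C_x=1/16$, $C_y=3/2$ and $C_g=1$. Lemma~\ref{lem:add} gives the first assertions of the theorem, and \eqref{boundB} is \eqref{line}.

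For \eqref{points}, take $n=2\ell$. The words of $\Gamma$ are indexed by the even-parity vectors $(\xi_1,\dots,\xi_4)$. The first $\ell$ letters equal $(\xi_1,\xi_2,\xi_3)$ and the last $\ell$ equal $(\xi_3,\xi_4,\xi_1)$. Any three of the $\xi_j$ are linearly independent and determine the word. In particular,
\[
\tilde r=3-3\cdot4^{-\ell}.
\]

Let $\nu$ be the number of the $\xi_j$ that $G^n$ does not show. Each is missed with probability $u=2^{-\ell}$. The pair $\xi_1,\xi_2$ is missed entirely with probability $w=16^{-\ell}$, and so is the pair $\xi_3,\xi_4$. The two halves of the block are independent. The rank shown is $3-\max\{\nu-1,0\}$, so
\[
3-r_G=\mathbb E\nu-1+\Pr(\nu=0)=4u-1+(1-2u+w)^2=4u^2+2w(1-2u)+w^2\ge4\cdot4^{-\ell}.
\]
Thus $\tilde r-r_G\ge4^{-\ell}$.

Adding $N^n$ raises the rank only if one half contains a state $\star$ and the other half is entirely in state $0$. It then raises the rank by one. Hence $r_N\le2(\ell/16)16^{-\ell}$, and Lemma~\ref{lem:coset} gives \eqref{points}.

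The pair \eqref{points} violates \eqref{line} exactly when $4^\ell/\ell>16^{k-1}$. This holds for $\ell=3k$. Since $\cH_k\subseteq\cC=\cI$, the theorem follows. \qed

\subsection{Parameters for Theorem~\ref{thm:large}}

Let $\kappa\in\{1,2\}$, let $m$ be large, and put
\[
n=\kappa m,\qquad b=n-1,\qquad p_0=0,\qquad \epsilon=m^{-2},\qquad p=(1-\epsilon)/m .
\]
Choose a prime $q\ge nm$ and distinct points $\alpha_{ij}\in\F_q$ for $i\le n$, $j\le m$. The words of $\Gamma$ are indexed by the polynomials $\phi$ of degree less than $m+b$. We set $A_i(j)=\phi(\alpha_{ij})$ and let $B_i$ be the $b$ highest coefficients of $\phi$.

Every letter determines $\phi$, so $\tilde r=(m+b)\bigl(1-(1-t)^n\bigr)$. If some position is in state $\star$, then $G^n$ shows at least $m+(n-1)=m+b$ values of $\phi$, and these determine $\phi$. Hence $r_N=0$. Finally, $r_G$ is at most $nmt$, the expected number of values shown. By Lemma~\ref{lem:coset},
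\begin{equation}\label{largepoint}
\Bigl(C_x,\ \min\bigl\{C_y,\ \log M+\tfrac{\tilde r}{n}\log q\bigr\}\Bigr)\in\cI .
\end{equation}

Take $M=\lceil q^c\rceil$ for a fixed $c\ge0$, and let $m\to\infty$ with $k$ fixed. Then $mt\to1$, and
\[
\frac{\tilde r}{n}\to\gamma_\kappa:=\Bigl(1+\frac1\kappa\Bigr)(1-e^{-\kappa}),\qquad
\frac{C_y}{\log q}\to1+\kappa,\qquad \frac{C_g}{\log q}\to1+c,\qquad \frac{C_x}{\log q}\to0 .
\]
Since $tC_x/\epsilon=tb\log q$ and $tb\to\kappa$, the bound \eqref{boundA} becomes
\begin{equation}\label{largebound}
\frac{R_y}{\log q}\le1+c+\kappa\Bigl(1-\frac{R_x}{C_x}\Bigr)+o(1),
\end{equation}
uniformly on $\cH_k$.

For (a), take $\kappa=2$ and $c=0$. At $R_x=C_x$, the right side of \eqref{largebound} tends to $1$. In \eqref{largepoint}, $R_y/\log q$ tends to $\gamma_2=\frac32(1-e^{-2})>1.296$.

For (b), take $\kappa=1$ and $c=3/4$. Since $c+\gamma_1>2.01$, the pair \eqref{largepoint} equals $(C_x,C_y)$ for large $m$. So $\cI=\cC$ is the full rectangle. At $(0.92\,C_x,0.92\,C_y)$, the left side of \eqref{largebound} tends to $1.84$ and the right side to $1.83$. \qed

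\section{Proof of Theorem~\ref{thm:converse}}\label{sec:converse}

Achievability is part of Lemma~\ref{lem:limit}. The region $\cH(P_X,P_Y)$ is closed and is preserved when rates are lowered. By the same lemma, it is therefore enough to treat
\[
R_x=\tfrac1nI(X^n;Z^n),\qquad R_y=\tfrac1nI(Y^n;\tZ^n),
\]
where $X^n$ is i.i.d.\ with law $P_X$ and $Y^n$ has average marginal $P_Y$.

Because $X^n$ is memoryless, we can regard $O_i=(X_i,Z_i)$ as the output of a memoryless channel with input $Y_i$. We may couple $O_i$ and $\tZ_i$ given $Y_i$ in any way, independently over positions, since neither the rates nor the regions depend on the coupling. Single-letter quantities refer to $P_XP_Y$. Memorylessness and concavity give
\begin{equation}\label{single}
I(Y^n;Z^n)\le nI(Y;Z),\qquad R_y\le I(Y;\tZ).
\end{equation}

\subsection{Admissible auxiliary variables}

Put $d=\frac1nI(X^n;Y^n|Z^n)$. Expanding $I(X^n;Y^n,Z^n)$ in two ways, and using \eqref{single},
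\begin{equation}\label{d}
R_x=I(X;Z|Y)-d,\qquad \tfrac1nI(Y^n;O^n)\le I(Y;Z)+d .
\end{equation}
Call $V$ \emph{admissible} if $V-Y-(O,\tZ)$ is a Markov chain and $I(X;Y|Z,V)\le d$. Then $X$ is independent of $(V,Y)$. Define
\[
\Delta(V)=I(Y;\tZ|V)-I(Y;O|V).
\]
The right side of \eqref{hk1} equals $I(X;Z|Y)-I(X;Y|Z,V)$, and that of \eqref{hk3} equals $I(X,Y;Z)+\Delta(V)$. So for admissible $V$,
\begin{equation}\label{crit}
0\le R\le\min\bigl\{R_y,\ I(Y;Z)+d+\Delta(V)\bigr\}\quad\Longrightarrow\quad(R_x,R)\in\cH(P_X,P_Y).
\end{equation}

\begin{lemma}\label{lem:adm}
For each $i$, let $K_i$ be a function of $(O_j,\tZ_j)_{j\ne i}$ and of independent randomness. Suppose that $K_i$ determines $X^{i-1}$ and $(Z_j)_{j\ne i}$. Let $\tau$ be an independent uniform position, and identify $(X,Y,Z,\tZ)$ with the letters at $\tau$. Then $V=(\tau,K_\tau)$ is admissible.
\end{lemma}

\begin{proof}
The Markov chain follows from memorylessness, and $Y_\tau$ has law $P_Y$. Also
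\begin{align*}
nd&=\sum_i\bigl[H(X_i|X^{i-1},Z^n)-H(X_i|Y_i,Z_i)\bigr]\\
&\ge\sum_i\bigl[H(X_i|Z_i,K_i)-H(X_i|Y_i,Z_i)\bigr]=nI(X;Y|Z,V).\qedhere
\end{align*}
\end{proof}

\subsection{Converse in the degraded case}

Choose the coupling in which $Y_i-\tZ_i-Z_i$ is a Markov chain and $X_i$ is then drawn from its conditional law given $(Y_i,Z_i)$. Let
\[
T_i=(X^i,Z^n,\tZ_{i+1}^n),\qquad K_i=\bigl(X^{i-1},(Z_j)_{j\ne i},\tZ_{i+1}^n\bigr).
\]
Then $T_{i-1}=(K_i,Z_i,\tZ_i)$ and $T_i=(K_i,O_i)$. By degradedness,
\[
I(Y^n;T_{i-1})-I(Y^n;T_i)=I(Y_i;\tZ_i|K_i)-I(Y_i;O_i|K_i).
\]
Moreover $I(Y^n;T_0)=nR_y$ and $T_n=O^n$. Summing over $i$ and using \eqref{d},
\[
R_y=\tfrac1nI(Y^n;O^n)+\Delta(V)\le I(Y;Z)+d+\Delta(V),
\]
where $V=(\tau,K_\tau)$ is admissible by Lemma~\ref{lem:adm}. Now \eqref{crit} proves (a).

\subsection{Converse for every one-sided channel}

Now let $O_i$ and $\tZ_i$ be conditionally independent given $Y_i$. We reveal $\tZ^n$ gradually, as in the area theorem for erasure channels~\cite{AKB}. The resulting differential inequality resembles the one behind the factor $1-1/e$ in submodular maximization~\cite{CCPV}.

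Let $\Delta^*$ be the supremum of $\Delta(V)$ over admissible $V$. The choice $V=Y$ shows that $\Delta^*\ge0$. Let $J$ contain each position independently with probability $\theta$, and define the polynomials
\[
f(\theta)=\tfrac1nI(Y^n;\tZ_J|J),\qquad g(\theta)=\tfrac1nI(Y^n;O^n,\tZ_J|J).
\]
The derivative of such an average is the sum over $i$ of the expected effect of adding $i$ to $J_i=J\setminus\{i\}$. Hence
\[
f'(\theta)=\frac1n\sum_i\bigl[H(\tZ_i|J_i,\tZ_{J_i})-H(\tZ_i|Y_i)\bigr].
\]
This is nonincreasing in $\theta$. Since $f(0)=0$ and $f(1)=R_y$,
\begin{equation}\label{f}
f(\theta)\ge\theta R_y .
\end{equation}

Put $K_i=\bigl((O_j)_{j\ne i},J_i,\tZ_{J_i}\bigr)$. By Lemma~\ref{lem:adm}, $V_\theta=(\tau,K_\tau)$ is admissible. The same differentiation gives
\[
g'(\theta)=I(Y;\tZ|O,V_\theta).
\]
The chain rule and the conditional independence of $O_i$ and $\tZ_i$ give
\begin{align*}
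g(\theta)-f(\theta)&=\frac1n\sum_i\bigl[H(O_i|O^{i-1},J,\tZ_J)-H(O_i|Y_i)\bigr]\\
&\ge\frac1n\sum_i\bigl[H(O_i|\tZ_i,K_i)-H(O_i|Y_i)\bigr]=I(Y;O|\tZ,V_\theta).
\end{align*}
Expanding $I(Y;O,\tZ|V_\theta)$ in two ways shows that
\[
I(Y;\tZ|O,V_\theta)-I(Y;O|\tZ,V_\theta)=\Delta(V_\theta)\le\Delta^* .
\]
By \eqref{f}, the function $h=g+\Delta^*$ therefore satisfies $h'\le h-\theta R_y$. Also $h(1)\ge g(1)\ge R_y$. Multiplying by $e^{-\theta}$ and integrating over $[0,1]$,
\[
h(0)\ge\frac{h(1)}e+R_y\int_0^1\theta e^{-\theta}\,d\theta\ge\frac{R_y}e+\Bigl(1-\frac2e\Bigr)R_y=\Bigl(1-\frac1e\Bigr)R_y .
\]
By \eqref{d}, $h(0)\le I(Y;Z)+d+\Delta^*$. Apply \eqref{crit} to admissible variables with $\Delta(V)\to\Delta^*$. Since $\cH(P_X,P_Y)$ is closed, (b) follows. \qed

\section{Discussions on time-sharing}\label{sec:ts}

In ``uniform'' (coded) time-sharing, the users follow a common schedule and each codeword spans all its phases. Chang~\cite{Chang} argued from a schematic example that this can beat simple time-sharing among plain ensembles. A common schedule is a form of alignment, and no choice of interleaved code books can replace it in general. The example below rests on the known inseparability of interference channels with several states~\cite{SSEP}.

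\begin{theorem}\label{thm:ts}
For every prime power $q$ there is a two-sided deterministic channel on which uniform time-sharing achieves $(\log q,\log q)$, while every pair in $\cI$ satisfies
\[
R_x+R_y\le\log q+\log3 .
\]
On every channel, $\frac12\cC\subseteq\cI$.
\end{theorem}

\begin{proof}
Let $X=(\alpha,s,v)$ and $Y=(\alpha',s',v')$ take values in $\{0,1\}\times\F_q^2$. The outputs are as follows, and each output identifies its row.
\[
\begin{array}{c|c|c}
&Z&\tZ\\ \hline
\alpha=\alpha'=0&s+s'&(s,s',v)\\
\alpha=\alpha'=1&(s,s',v')&s+s'\\
\alpha\ne\alpha'&\text{erasure}&\text{erasure}
\end{array}
\]
Take $\alpha=\alpha'=U$ uniform, and the other symbols independent and uniform. Then
\[
I(X;Z|Y,U)=\log q,\qquad I(Y;Z|X,U)=\tfrac32\log q,\qquad I(X,Y;Z|U)=2\log q,
\]
and symmetrically for $\tZ$. So $(\log q,\log q)$ lies in the multiple-access region of both decoders for this time-sharing law, and it is achievable.

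For the converse, $\tZ$ is a function of $(X,Z)$, and $Z$ is a function of $(Y,\tZ)$. After finding its own message, each decoder can thus imitate the other and recover both messages. In an interleaved code, the two inputs at any position, averaged over the ensemble, are independent and distributed as the types. Fano's inequality gives $R_x+R_y\le\min\{H(Z),H(\tZ)\}$ under $P_XP_Y$.

Let $a_j=\Pr(\alpha=j)\Pr(\alpha'=j)$. Then
\[
H(Z)\le\log3+(a_0+3a_1)\log q,\qquad H(\tZ)\le\log3+(3a_0+a_1)\log q .
\]
The smaller coefficient of $\log q$ is
\[
a_0+a_1+2\min\{a_0,a_1\}\le(\sqrt{a_0}+\sqrt{a_1})^2\le1,
\]
by the Cauchy--Schwarz inequality. The bound passes to the closed convex hull.

Finally, on any channel $\cC\subseteq[0,C_x]\times[0,C_y]$. The points $(C_x,0)$ and $(0,C_y)$ are attained by a plain ensemble while the other user sends a constant letter. Their midpoint lies in $\cI$, so $\frac12\cC\subseteq\cI$.
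\end{proof}

Uniform time-sharing is part of the Han--Kobayashi scheme. Thus neither of $\cI$ and $\cH_1$ contains the other in general. The structure within one code book and the alignment between two code books are separate resources. The first suffices for capacity in Theorems~\ref{thm:small} and~\ref{thm:large}. The second is necessary in Theorem~\ref{thm:ts} for $q>3$, and on the channels of~\cite{NXY}.

\section{Future directions}\label{sec:future}

Consider the largest factor by which interleaved codes can raise $R_y$ over the Han--Kobayashi region at fixed $R_x$ on a one-sided channel. We have shown that it lies between $1.29$ and $e/(e-1)<1.59$, and we have not determined it. For the channel \eqref{small} we know a class of codes that attains capacity, but we have no closed form for the region. For general two-sided channels we have not characterized $\cI$. There both users may want dependent codewords, so the reduction to one memoryless input in Lemma~\ref{lem:limit} is no longer available.

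\begin{thebibliography}{99}
\bibitem{Ahl} R. Ahlswede. Multi-way communication channels. In \emph{Proc. 2nd Int. Symp. Information Theory}, 1971.
\bibitem{AKB} A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inf. Theory}, 50(11), 2004.
\bibitem{BE} B. Bandemer and A. El Gamal. Communication with disturbance constraints. \emph{IEEE Trans. Inf. Theory}, 60(8), 2014.
\bibitem{BEK} B. Bandemer, A. El Gamal and Y.-H. Kim. Optimal achievable rates for interference networks with random codes. \emph{IEEE Trans. Inf. Theory}, 61(12), 2015. arXiv:1210.4596.
\bibitem{BSC} A. Bennatan, S. Shamai and A. R. Calderbank. Soft-decoding-based strategies for relay and interference channels: analysis and achievable rates using LDPC codes. \emph{IEEE Trans. Inf. Theory}, 60(4), 2014.
\bibitem{CCPV} G. C\u{a}linescu, C. Chekuri, M. P\'al and J. Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.}, 40(6), 2011.
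\bibitem{Chang} C. Chang. Interference channel capacity region for randomized fixed-composition codes. arXiv:0901.3809, 2009.
\bibitem{CMGE} H.-F. Chong, M. Motani, H. K. Garg and H. El Gamal. On the Han--Kobayashi region for the interference channel. \emph{IEEE Trans. Inf. Theory}, 54(7), 2008.
\bibitem{CK} I. Csisz\'ar and J. K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed. Cambridge University Press, 2011.
\bibitem{EK} A. El Gamal and Y.-H. Kim. \emph{Network Information Theory}. Cambridge University Press, 2011.
\bibitem{HK} T. S. Han and K. Kobayashi. A new achievable rate region for the interference channel. \emph{IEEE Trans. Inf. Theory}, 27(1), 1981.
\bibitem{LG} N. Liu and A. J. Goldsmith. Capacity regions and bounds for a class of Z-interference channels. \emph{IEEE Trans. Inf. Theory}, 55(11), 2009.
\bibitem{NXY} C. Nair, L. Xia and M. Yazdanpanah. Sub-optimality of the Han--Kobayashi achievable region for interference channels. In \emph{Proc. IEEE ISIT}, 2015. arXiv:1502.02589.
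\bibitem{SSEP} L. Sankar, X. Shang, E. Erkip and H. V. Poor. Ergodic fading interference channels: sum-capacity and separability. \emph{IEEE Trans. Inf. Theory}, 57(5), 2011.
\bibitem{G1} A counterexample to the conjectured optimality of Gaussian Han--Kobayashi coding. arXiv:2612.24778.
\bibitem{G2} The uncomputability of Gaussian network capacity. arXiv:2612.51166.
\end{thebibliography}

\section*{Appendix: Proof of Lemma~\ref{lem:limit}}

\subsection*{A. Achievability}

Fix laws as in \eqref{limit} with block length $k$, and rates strictly below the two bounds. A user whose bound is zero has one message and needs no decoder. Let $n=kL$.

User $X$ takes the plain ensemble, with a type that tends to $P_X$ and is supported within the support of $P_X$. User $Y$ regards a word as $L$ blocks of length $k$. It draws its words independently and uniformly from a class of block sequences whose type tends to $P_{Y^k}$ in the same way. It then applies one uniform permutation of the $n$ positions to its whole book. This is an interleaved code whose types tend to $P_X$ and $P_Y$.

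We may let the decoders know the permutation. Given the code books it is independent of the messages and outputs, so optimal decoders do equally well without it. The channel and the ensemble of user $X$ are permutation invariant, so we may analyze the case where it is the identity.

Decoder $X$ looks for the unique word whose information density with $z^n$, computed for the pair $(X^k,Z^k)$ and summed over the $L$ blocks, exceeds $L(I(X^k;Z^k)-\eta)$. Decoder $Y$ does the same with $(Y^k,\tZ^k)$. Choose $\eta>0$ small. Suppose first that all words are drawn from the product laws. The probability that a transmitted word fails its test is exponentially small by the Chernoff bound. A given wrong word of user $X$ passes with probability at most $2^{-L(I(X^k;Z^k)-\eta)}$, and similarly for user $Y$. So the union bound is exponentially small.

The uniform law on each chosen type class is at most $2^{o(n)}$ times the product law~\cite{CK}. Each event in the union bound involves at most three words. The error probability of the fixed-composition ensemble therefore also tends to zero.

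\subsection*{B. Converse}

Take a reliable sequence of interleaved codes. Fix a realization of $c_Y$ whose conditional error probability is at most the average. By independence, this does not change the law of $c_X$. Let $\bar X^n,\bar Y^n$ be the transmitted words and $\bar Z^n,\hat Z^n$ the outputs at decoders $X$ and $Y$. Then $\bar X^n$ is uniform on its type class and independent of $\bar Y^n$. With $m_x,m_y$ the messages, Fano's inequality gives
\begin{align*}
nR_x-o(n)&\le I(m_x;\bar Z^n|c_X)\le I(m_x,c_X;\bar Z^n)=I(\bar X^n;\bar Z^n),\\
nR_y-o(n)&\le I(m_y;\hat Z^n|c_X)=I(\bar Y^n;\hat Z^n).
\end{align*}
The last equality uses one-sidedness.

Draw $X^n$ i.i.d.\ from $P_X$, and change the fewest letters needed to reach the type of $\bar X^n$, choosing uniformly among the ways to do so. The result is uniform on the type class. This couples $X^n$ with $\bar X^n$ at expected Hamming distance $o(n)$.

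Independently, obtain $Y^n$ by passing the letters of $\bar Y^n$ through the kernel of a maximal coupling between their average marginal and $P_Y$. Then $Y^n$ has average marginal $P_Y$, and its expected distance from $\bar Y^n$ is $o(n)$. Couple the outputs so that they agree wherever both inputs agree.

If two sequences over an alphabet of size $a$ have expected Hamming distance $\eta n$, their entropies differ by at most $n(h_2(\eta)+\eta\log a)$, where $h_2$ is the binary entropy function. This follows from Fano's inequality at each position and concavity. Both mutual informations thus change by $o(n)$ when we pass to $X^n,Y^n$. Hence $(R_x,R_y)$ lies in the closure of the set \eqref{limit}.

\subsection*{C. The inclusion $\cH(P_X,P_Y)\subseteq\cI(P_X,P_Y)$}

The region $\cH(P_X,P_Y)$ is attained by the usual Han--Kobayashi ensemble~\cite[Section 6.5]{EK}. In it, user $X$ draws its letters i.i.d.\ from $P_X$, and user $Y$ independently draws a superposition code from $P_{VY}$. The average marginal of the book of user $Y$ tends to $P_Y$ in probability. We can therefore fix realizations of that book whose conditional error probability tends to zero and whose average marginal tends to $P_Y$. The argument of Part B, with $\bar X^n$ already i.i.d., places the rates in the closure of the set \eqref{limit}. By Part A they lie in $\cI(P_X,P_Y)$. \qed

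\end{document}
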